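\documentclass[10pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\onev}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Decay Rate Bound for SIS Spreading Processes with
Phase-Type Transmission and Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ogura and Preciado proved that the susceptible-infected-susceptible (SIS)
process on a finite network, with independent phase-type transmission and
recovery times, has an exponential decay rate of at least $-\eta(\mathcal A)$.
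Here $\eta(\mathcal A)$ is the spectral abscissa of an explicit matrix whose
dimension is linear in the number of nodes. Their proof represents the process
by stochastic differential equations with Poisson jumps. We give a short proof
of the same theorem, under the same hypotheses, directly from the definition of
the process. It combines the observation that every new infection comes from an
infection attempt with the variation-of-constants formula. No stochastic
calculus and no Markovian representation of the epidemic are needed.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} fast an epidemic disappears from a contact network is a
basic question in the study of spreading processes. For the Markovian
susceptible-infected-susceptible (SIS) model, there is a classical answer in
terms of the adjacency matrix~$A$. If $\beta$ and $\delta$ are the transmission
and recovery rates, then the expected number of infected nodes has an
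exponential decay rate of at least $\delta-\beta\eta(A)$, where $\eta(A)$ is the
largest eigenvalue of~$A$~\cite{Ganesh2005}. Sharper bounds for this model have
been obtained from second-order moments (see, e.g., \cite{Masuda2019}).

The picture changes when the transmission and recovery times are not
exponential. Simulations in~\cite{VanMieghem2013} showed that the shape of the
transmission distribution can move the epidemic threshold substantially, and
mean-field threshold criteria were derived in~\cite{Cator2013}. For the exact
stochastic process, Ogura and Preciado first treated the case in which one of
the two distributions is phase-type and the other is
exponential~\cite{Ogura2015}. In~\cite[Theorem~V.2]{Ogura2016}, they allowed
both to be phase-type and bounded the decay rate from below by
$-\eta(\mathcal A)$ for an explicit matrix~$\mathcal A$. Their proof, which is
the only one known to us, has several stages. It encodes the phases of all nodes
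and edges in a system of stochastic differential equations, and verifies that
this system realizes the model. It then applies It\^o's formula to Kronecker
products of the state variables, takes expectations, identifies the means
belonging to different edges at a node, and discards a nonlinear term.

In this paper, we prove the same theorem without any of these stages. The proof
has two steps. First, we number the infections in the order in which they occur
and compare them with the infection attempts. A telescoping sum bounds the
expected number of infected nodes by any nonnegative, locally bounded solution
of a linear renewal inequality. Second, we read off such a solution from
$e^{\mathcal At}$ by the variation-of-constants formula. Phases play no part in
the first step, which therefore also gives a bound for distributions that are
not phase-type, provided that the transmission times have a density and the
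recovery times have an exponentially bounded tail.

The ideas behind both steps are classical. Counting every attempt as a success
underlies the comparison of epidemics with branching
processes~\cite{Ball1995}, and it was used in~\cite{Draief2008} to obtain
spectral bounds for susceptible-infected-removed epidemics on graphs. Our
telescoping sum is modeled on Nerman's martingale for general branching
processes, in which individuals are listed in order of birth~\cite{Nerman1981}.
The formula for the phase-type renewal density belongs to the theory developed
by Neuts~\cite{Neuts1978}, and the correspondence between matrix-exponential
kernels and linear differential equations is known as the generalized linear
chain trick (see, e.g., \cite{Hurtado2019}). The contribution here is to combine
these ideas into a short proof, for which none of the cited results has to be
assumed.

Section~\ref{sec:math} fixes the notation, and Section~\ref{sec:model} recalls
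the model. The two steps of the proof are carried out in
Sections~\ref{sec:comparison} and~\ref{sec:analysis}, respectively.

\section{Mathematical Preliminaries}\label{sec:math}

We write $[n]=\{1,\dotsc,n\}$. The symbols $I_n$, $\onev_n$, and $e_i$ stand for
the identity matrix, the all-ones vector, and the $i$-th unit vector of
$\mathbb R^n$. The Kronecker product is denoted by~$\otimes$, and convolution on
$[0,\infty)$ by~$*$. The \emph{spectral abscissa} $\eta(B)$ of a square
matrix~$B$ is the largest real part of an eigenvalue of~$B$. For each
$\epsilon>0$, the entries of $e^{Bt}$ are $O(e^{(\eta(B)+\epsilon)t})$ as
$t\to\infty$. If $B$ is \emph{Metzler}, i.e., has no negative entry off the
diagonal, then $e^{Bt}$ is entrywise nonnegative for $t\geq0$.

For square matrices $B$ and $D$ of equal size, integrating the derivative of
$s\mapsto e^{(D+B)(t-s)}e^{Ds}$ over $[0,t]$ gives the variation-of-constants
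formula
\begin{equation}\label{eq:voc}
e^{(D+B)t}=e^{Dt}+\int_0^t e^{(D+B)(t-s)}Be^{Ds}\,ds.
\end{equation}

Throughout, $\mathcal G$ is an undirected graph on the nodes $[n]$, with
adjacency matrix~$A$, and $\mathcal N_i$ is the set of neighbors of node~$i$.
Thus $Ae_i=\sum_{j\in\mathcal N_i}e_j$.

\section{SIS Model with General Transmission and Recovery Times}
\label{sec:model}

This section recalls the generalized networked SIS (GeNeSIS) model
of~\cite{Ogura2016}. The only change of notation is that we index the random
times by the infection that uses them.

\subsection{Generalized Networked SIS Model}

Let $z_i(t)=1$ if node~$i$ is infected at time~$t$, and $z_i(t)=0$ if it is
susceptible. An \emph{infection} is an event at which a node becomes infected.
We number the infections chronologically, breaking ties by node index. The
$k$-th infection occurs at time~$\sigma_k$ and at node~$\iota_k$, and we put
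$\sigma_k=\infty$ if there are fewer than $k$ infections. It uses a
collection~$\mathcal C_k$ of \emph{clocks}, consisting of a recovery time
$\rho_k>0$ and, for each $j\in[n]$, a sequence
$0=\tau^j_{k0}<\tau^j_{k1}<\cdots$. The increments of these sequences are the
transmission times.

\begin{definition}\label{defn:model}
The \emph{GeNeSIS model} with initially infected set $\mathcal V_0\subset[n]$
obeys the following rules:
\begin{enumerate}
\item[a)] The infections at time $0$ are those of the nodes in~$\mathcal V_0$.
\item[b)] The $k$-th infection lasts for the interval
$[\sigma_k,\sigma_k+\rho_k)$, after which node~$\iota_k$ is susceptible again.
\item[c)] For each $j\in\mathcal N_{\iota_k}$ and $\ell\geq1$ with
$\tau^j_{k\ell}<\rho_k$, the $k$-th infection makes an \emph{attempt} on
node~$j$ at time $\sigma_k+\tau^j_{k\ell}$. The attempt infects $j$ if $j$ is
susceptible, and has no effect otherwise. All infections after time~$0$ arise
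in this way.
\end{enumerate}
\end{definition}

\begin{assumption}\label{assm:indep}
The collections $\mathcal C_1,\mathcal C_2,\dotsc$ are independent and
identically distributed. For each $k$ and $j$, the transmission times
$\tau^j_{k\ell}-\tau^j_{k,\ell-1}$ $(\ell\geq1)$ are independent of each other
and of~$\rho_k$, and they have a common density~$g$ that does not depend on~$j$.
\end{assumption}

This independence is part of the model in~\cite{Ogura2016}, where it is
expressed through independent Poisson counters and independently drawn initial
phases. There, the sequences for different neighbors are also independent, which
we do not need. By the rules above, $(\sigma_k,\iota_k)$ is determined by
$\mathcal C_1,\dotsc,\mathcal C_{k-1}$ and is therefore independent
of~$\mathcal C_k$.

\begin{remark}
The numbering exhausts all infections, because $\sigma_k\to\infty$ almost
surely. Indeed, the infectious periods of any one node are disjoint, so that
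$\sum_{k:\sigma_k\leq t}\min(\rho_k,1)\leq n(t+1)$, whereas
$\sum_{k\geq1}\min(\rho_k,1)=\infty$ almost surely.
\end{remark}

The clocks enter our analysis only through the \emph{survival function} and the
\emph{renewal density},
\begin{equation*}
S(t)=P(\rho_k>t),\qquad u(t)=\sum_{\ell\geq1}g^{*\ell}(t),
\end{equation*}
where $g^{*\ell}$ is the density of $\tau^j_{k\ell}$. The quantity to be bounded
is the following.

\begin{definition}[\cite{Ogura2016}]
The \emph{exponential decay rate} of the model is
\begin{equation*}
\lambda=-\sup_{\mathcal V_0\subset[n]}\limsup_{t\to\infty}
\frac1t\log\sum_{i=1}^nE[z_i(t)].
\end{equation*}
\end{definition}

\subsection{Phase-Type Transmission and Recovery Times}

Let $\phi\in\mathbb R^p$ be a probability vector, and let
$T\in\mathbb R^{p\times p}$ be an invertible Metzler matrix with
$b=-T\onev_p\geq0$. The \emph{phase-type distribution} $(\phi,T)$ is the law of
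the lifetime of a Markov chain on~$[p]$ with initial distribution~$\phi$ and
subgenerator~$T$. Its survival function is $\onev_p^\top e^{T^\top t}\phi$, and
hence its density is $b^\top e^{T^\top t}\phi$.

\begin{assumption}\label{assm:ph}
The transmission times have the phase-type distribution $(\phi,T)$ with
$T\in\mathbb R^{p\times p}$, and the recovery times have the phase-type
distribution $(\psi,R)$ with $R\in\mathbb R^{q\times q}$.
\end{assumption}

The next formulas are standard (see, e.g., \cite{Neuts1978}). We include their
proof for completeness.

\begin{lemma}\label{lem:ph}
Let $M=T^\top+\phi b^\top$. Under Assumptions~\ref{assm:indep}
and~\ref{assm:ph},
\begin{equation*}
\onev_q^\top e^{R^\top t}\psi=S(t),\quad
\onev_p^\top e^{Mt}\phi=1,\quad
b^\top e^{Mt}\phi=u(t).
\end{equation*}
\end{lemma}

\begin{proof}
The first formula is the survival function of $(\psi,R)$. The second holds
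because $\onev_p^\top M=-b^\top+b^\top=0$. For the third, put
$h(t)=b^\top e^{Mt}\phi$. Formula~\eqref{eq:voc} with $D=T^\top$ and
$B=\phi b^\top$ gives $h=g+h*g$, and so
$h=\sum_{\ell=1}^Lg^{*\ell}+h*g^{*L}$ for every~$L$. At time~$t$, the last term
is at most $P(\tau^j_{kL}\leq t)\max_{[0,t]}|h|$ in absolute value, which tends
to zero as $L\to\infty$.
\end{proof}

\section{A Comparison Inequality}\label{sec:comparison}

This section contains all the probability in the proof. One may think of
$f_i(t)$ below as a budget for the expected number of infected nodes that an
infection of node~$i$ is responsible for $t$ time units later.
Condition~\eqref{eq:super} says that this budget pays both for the infection
itself and for the budgets of all its attempts.

\begin{proposition}\label{prop:comparison}
Suppose that Assumption~\ref{assm:indep} holds. Let
$f_1,\dotsc,f_n\colon[0,\infty)\to[0,\infty)$ be measurable and locally bounded
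functions such that
\begin{equation}\label{eq:super}
f_i(t)\geq S(t)+\sum_{j\in\mathcal N_i}\int_0^tf_j(t-s)\,u(s)S(s)\,ds
\end{equation}
for all $i\in[n]$ and $t\geq0$. Then, for all $\mathcal V_0\subset[n]$ and
$t\geq0$,
\begin{equation*}
\sum_{i=1}^nE[z_i(t)]\leq\sum_{i\in\mathcal V_0}f_i(t).
\end{equation*}
\end{proposition}

\begin{proof}
Fix $t$. Give an infection of node~$j$, or an attempt on node~$j$, the weight
$f_j(t-r)$ if it occurs at a time $r\leq t$, and the weight zero otherwise. Let
$W_k$ be the weight of the $k$-th infection, $Y_k$ the total weight of its
attempts, and $Z_k$ the indicator of $\sigma_k\leq t<\sigma_k+\rho_k$. All three
are zero if $\sigma_k>t$.

Condition on $\iota_k=i$ and $\sigma_k=r\leq t$, which does not change the law
of~$\mathcal C_k$. Then $W_k=f_i(t-r)$, and $Z_k$ has mean $S(t-r)$. Given
$\tau^j_{k\ell}=s$, the corresponding attempt takes place with
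probability~$S(s)$. Summing over $\ell$ and $j$, we find that $Y_k$ has mean
\begin{equation*}
\sum_{j\in\mathcal N_i}\int_0^{t-r}f_j(t-r-s)\,u(s)S(s)\,ds.
\end{equation*}
Hence \eqref{eq:super}, applied at time $t-r$, gives
\begin{equation}\label{eq:mean}
E[Z_k]+E[Y_k]\leq E[W_k]<\infty.
\end{equation}

Each infection after time~$0$ comes from an attempt of the same weight made by
an earlier infection, and distinct infections come from distinct attempts.
Therefore, for every~$K$,
\begin{equation}\label{eq:count}
\sum_{k=1}^KW_k\leq\sum_{i\in\mathcal V_0}f_i(t)+\sum_{k=1}^KY_k.
\end{equation}
Take expectations in~\eqref{eq:count}, use~\eqref{eq:mean}, and cancel the
finite terms $E[Y_k]$. This leaves
$\sum_{k=1}^KE[Z_k]\leq\sum_{i\in\mathcal V_0}f_i(t)$. Since
$\sum_{k\geq1}Z_k=\sum_{i=1}^nz_i(t)$, letting $K\to\infty$ proves the claim.
\end{proof}

\section{Decay Rate Analysis}\label{sec:analysis}

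We can now prove the theorem of Ogura and Preciado. We state it together with
the finite-time estimate that is implicit in their proof. Write
$z(0)=\sum_{i\in\mathcal V_0}e_i$.

\begin{theorem}[{\cite[Theorem~V.2]{Ogura2016}}]\label{thm:main}
Suppose that Assumptions~\ref{assm:indep} and~\ref{assm:ph} hold, and let
\begin{multline*}
\mathcal A=(\phi b^\top)\otimes A\otimes(\psi\onev_q^\top)\\
+I_{np}\otimes R^\top+(T^\top+\phi b^\top)\otimes I_{nq}.
\end{multline*}
Then, for all $\mathcal V_0\subset[n]$ and $t\geq0$,
\begin{equation}\label{eq:transient}
\sum_{i=1}^nE[z_i(t)]\leq
\onev_{npq}^\top e^{\mathcal At}\bigl(\phi\otimes z(0)\otimes\psi\bigr).
\end{equation}
In particular, $\lambda\geq-\eta(\mathcal A)$.
\end{theorem}

For exponential times, we have $p=q=1$, $T=-\beta$, and $R=-\delta$. Then
$\mathcal A=\beta A-\delta I_n$, and the theorem is the classical bound quoted
in the Introduction. In general, the first term of~$\mathcal A$ starts a new
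infection at a neighbor, while the other two terms let the clocks of an existing
infection run. The proof applies~\eqref{eq:voc} to this splitting.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $v_i=\phi\otimes e_i\otimes\psi$ and
\begin{equation*}
f_i(t)=\onev_{npq}^\top e^{\mathcal At}v_i.
\end{equation*}
These functions are continuous, and they are nonnegative because $\mathcal A$ is
Metzler. Write $\mathcal A=B+D$, where
\begin{align*}
B&=(\phi b^\top)\otimes A\otimes(\psi\onev_q^\top),\\
D&=I_p\otimes I_n\otimes R^\top+M\otimes I_n\otimes I_q.
\end{align*}
The two terms of $D$ commute, so
$e^{Ds}v_i=(e^{Ms}\phi)\otimes e_i\otimes(e^{R^\top s}\psi)$. By
Lemma~\ref{lem:ph},
\begin{equation*}
\onev_{npq}^\top e^{Ds}v_i=S(s),\qquad
Be^{Ds}v_i=u(s)S(s)\sum_{j\in\mathcal N_i}v_j.
\end{equation*}
Multiplying~\eqref{eq:voc} by $\onev_{npq}^\top$ on the left and by $v_i$ on the
right thus gives~\eqref{eq:super}, with equality.
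Proposition~\ref{prop:comparison} now yields~\eqref{eq:transient}. The
right-hand side of~\eqref{eq:transient} is
$O(e^{(\eta(\mathcal A)+\epsilon)t})$ for every $\epsilon>0$, whence
$\lambda\geq-\eta(\mathcal A)$.
\end{proof}

\begin{remark}
The conservatism of the bound comes from~\eqref{eq:count}, which counts the
attempts on already infected nodes along with the successful ones. This is the
counterpart of the nonlinear term discarded in~\cite{Ogura2016}.
\end{remark}

A different choice of the functions $f_i$ in Proposition~\ref{prop:comparison}
covers distributions that are not phase-type.

\begin{corollary}\label{cor:general}
Suppose that Assumption~\ref{assm:indep} holds. Let $\theta,C>0$ satisfy
$S(t)\leq Ce^{-\theta t}$ for all $t\geq0$, and suppose that
\begin{equation*}
\kappa=\int_0^\infty e^{\theta s}u(s)S(s)\,ds
\end{equation*}
is finite with $\kappa\,\eta(A)<1$. Then $\lambda\geq\theta$.
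\end{corollary}

\begin{proof}
Since $A$ is nonnegative, $\eta(A)$ is its spectral radius. Hence
$w=\sum_{m\geq0}(\kappa A)^m\onev_n$ converges, and $w=\onev_n+\kappa Aw$. For
$f_i(t)=Cw_ie^{-\theta t}$, the right-hand side of~\eqref{eq:super} is at most
$Ce^{-\theta t}(1+\kappa\sum_{j\in\mathcal N_i}w_j)=f_i(t)$. The claim follows
from Proposition~\ref{prop:comparison}.
\end{proof}

An exponentially bounded tail is necessary for $\lambda>0$, because
$E[z_i(t)]\geq S(t)$ for $i\in\mathcal V_0$.

\section{Conclusion}

We have given a short proof of the bound $\lambda\geq-\eta(\mathcal A)$ of Ogura
and Preciado for SIS processes on finite networks with independent phase-type
transmission and recovery times. The epidemic enters only through a count of
infections against attempts, and the phase-type structure serves only to solve a
linear renewal equation by a matrix exponential.

It would be interesting to retain some of the failed attempts
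in~\eqref{eq:count}. This might lead to non-Markovian analogues of the
second-order bounds in~\cite{Masuda2019}.

\end{document}
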